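\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}

\title{Fast and minimax rates for the Schr\"odinger bridge problem\\ via residual minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Belomestny, Naumov, Puchkin and Suchkov estimate a Schr\"odinger potential from samples of sizes $N$ and $M$ by minimizing an empirical fixed-point residual. They bound the excess risk by roughly $N^{-1/2}+M^{-1/2}$ times an entropy integral. For their estimator and the squared loss, we prove a fast oracle inequality under weaker assumptions, in which the first sample contributes $1/N$ for every hypothesis class. We also show that the residual globally controls the error in the potential, a question they left open. We then remove the entropy term altogether: a canonical residual minimizer satisfies a dimension-free bound for every terminal distribution. If the kernel lies between Gaussians with exponents $a_->a_+$ and the terminal density decays like $e^{-b|y|^2}$, its relative residual is of order $n^{-\min\{1/2,\,b/(a_--a_+)\}+o(1)}$, where $n=\min(N,M)$. The rate is exactly parametric when $b>(a_--a_+)/2$. A minimax lower bound shows that the exponent, and hence the threshold, is sharp whenever $a_-\le(d+1)a_+$.
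\end{abstract}

\section{Introduction}

Let $q(x,y)$ be the time-$T$ transition density of a reference Markov process on $\R^d$, and let $\rho_0,\rho_T$ be probability measures. The Schr\"odinger bridge is the process with endpoint laws $\rho_0,\rho_T$ that has least relative entropy with respect to the reference. For a positive function $g$, put
\begin{equation}\label{eq:C}
D_g(x):=\int\frac{q(x,z)}{g(z)}\,\rho_T(dz),\qquad
\cC[g](y):=\int\frac{q(x,y)}{D_g(x)}\,\rho_0(dx).
\end{equation}
The endpoints of the bridge have density $q(x,y)/(D_{g^\star}(x)g^\star(y))$ with respect to $\rho_0\otimes\rho_T$, where the transformed potential $g^\star$ solves $g=\cC[g]$. We observe independent i.i.d.\ samples
\[
X_1,\dots,X_N\sim\rho_0,\qquad Y_1,\dots,Y_M\sim\rho_T,\qquad n:=\min(N,M).
\]

Belomestny, Naumov, Puchkin and Suchkov \cite{BNPS} apply empirical risk minimization (ERM) to the residual risk $\cR_\ell(g)=\int\ell(g,\cC[g])\,d\rho_T$ over a class $\cG$. Their main result, \cite[Theorem~3.1]{BNPS}, bounds the expected excess risk by
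\begin{equation}\label{eq:old}
C_1\Big(\sqrt{\frac{\log\log N}{N}}+\frac1{\sqrt M}\Big)\int_0^{C_2}\sqrt{\log\mathcal N_{[]}(\cG,\|\cdot\|_\infty,\eps/C_3)}\,d\eps .
\end{equation}
It requires a Lipschitz kernel with two-sided Gaussian bounds, a compactly supported $\rho_0$, and a terminal density with sufficiently fast Gaussian decay. For the Gaussian kernel and decay $e^{-b|y|^2}$ with $b>4/T$, they deduce the rate $n^{-1/2}\log^{d/2}\max(M,N)$, up to double logarithms \cite[Theorem~3.2]{BNPS}. They leave open the extension beyond sub-Gaussian tails and the distance from the estimator to $g^\star$.

\paragraph{Contributions}
\begin{itemize}[noitemsep]
\item For the estimator of \cite{BNPS} and the squared loss, we prove an oracle inequality with remainder $1/N+\inf_\eps\{\eps^2+(1+H(\eps))/M\}$, where $H$ is the bracketing entropy of $\cG$. For Lipschitz losses we remove both the entropy and the logarithm from the $N$-term of \eqref{eq:old} (Theorem~\ref{thm:oracle}).
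\item We bound the error in the potential linearly by the residual. No localization or spectral gap assumption is needed (Theorem~\ref{thm:error}).
\item We give a residual minimizer whose risk bound has no entropy or approximation term, does not involve the dimension, and tends to zero for every $\rho_T$ (Theorem~\ref{thm:main}). For the Gaussian kernel, one exponential moment of $\rho_T$ gives squared-loss risk $O(1/N+1/M)$.
\item In the model of \cite{BNPS}, we find the minimax exponent for the relative residual and for the potential, and with it the tail threshold for the parametric rate (Corollary~\ref{cor:rates} and Theorem~\ref{thm:lower}).
\end{itemize}

\subsection{Related work}

\paragraph{Empirical Sinkhorn potentials}
Rigollet and Stromme \cite{RS} prove dimension-free parametric rates when both marginals have bounded support. Gonz\'alez-Sanz, Nutz and Stromme \cite{GNS} and Belomestny \cite{Bel} refine the dependence on the regularization, again on bounded sets. The latter also inverts the fixed-point residual, through Birkhoff contraction, and proves a parametric lower bound. For unbounded supports, Werenski, Murphy and Aeron \cite{WMA} obtain slower rates for entropic maps. The closest parametric result is due to Gonzalez and Mena \cite{GM}. It concerns the quadratic cost with one sub-Gaussian marginal and one finitely supported marginal, and its constants depend on the number and masses of the atoms.

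These papers measure the error of log-potentials, couplings or maps, so their losses differ from ours. We allow an arbitrary bounded initial law, an arbitrary terminal law and a merely measurable kernel. Our parametric bound does not require the optimal coupling to have a square-integrable density.

\paragraph{Learning Schr\"odinger bridges}
Pooladian and Niles-Weed \cite{PNW} analyze the Sinkhorn plug-in bridge. Puchkin, Suchkov, Naumov and Belomestny \cite{PSNB} study ERM with a Kullback--Leibler risk in place of the residual. Leung, Okada and Wong \cite{LOW} find minimax rates for the entropic cost and the coupling density on a cube, jointly in the sample size and the regularization.

\paragraph{Origins of the techniques}
Stability of the Schr\"odinger system for bounded costs is studied in \cite{CL,DLP}. Our stability lemma uses Doeblin minorization and a cut identity of the kind found in the $L^1$ analysis of matrix scaling \cite{Puk}. The proof of Theorem~\ref{thm:main} follows the approach of algorithmic stability \cite{BE,FV}. The device of adding a test point to the sample also appears in \cite{LOW}. The lower bound uses moment matching, as in \cite{LNS,RRSS}.

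\paragraph{Notations}
For a signed measure $\mu$, $\|\mu\|$ is the total mass of $|\mu|$, and $\mu(f)=\int f\,d\mu$. For a random variable $Z$, $\|Z\|_2=(\E Z^2)^{1/2}$. The empirical measures are $\widehat\rho_0$ and $\widehat\rho_T$. The bracket $[l,u]$ consists of the functions lying pointwise between $l$ and $u$. We set $1/\infty=0$. All functions, estimators and suprema over $\cG$ are assumed measurable.

\section{Estimators based on residual minimization}\label{sec:est}

The estimator of \cite{BNPS} uses clipping levels $0<\underline D\le\overline D\le\infty$ and the empirical operator
\[
\widehat D_g(x):=\frac1M\sum_{j=1}^M\frac{q(x,Y_j)}{g(Y_j)},\qquad
\widehat\cC[g](y):=\frac1N\sum_{i=1}^N\frac{q(X_i,y)}{\min\{\overline D,\max\{\underline D,\widehat D_g(X_i)\}\}} .
\]
It is any
\[
\widehat g_{N,M}\in\arg\min_{g\in\cG}\widehat\cR_\ell(g),\qquad
\widehat\cR_\ell(g):=\int\ell(g,\widehat\cC[g])\,d\widehat\rho_T .
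\]
Two risks play a special role:
\[
\cR_2(g):=\int(g-\cC[g])^2\,d\rho_T,\qquad
r(g):=\int\Big|1-\frac{\cC[g]}{g}\Big|\,d\rho_T .
\]
The first comes from the squared loss, and $\widehat\cR_2$ is its empirical version. We call the second the \emph{relative residual}. It is unchanged when $g$ is rescaled. The process built from $g$ and started from $\rho_0$ has terminal law $(\cC[g]/g)\rho_T$, so $r(g)$ is its total variation error at time $T$.

Our second estimator uses an upper envelope $q_+(y)\ge q(x,y)$, specified in (E) below. Define the \emph{floored kernel}
\[
q_n(x,y):=\max\{q(x,y),\,q_+(y)/n\},
\]
and let $\widehat\cC_n$ be the operator \eqref{eq:C} for $(q_n,\widehat\rho_0,\widehat\rho_T)$. Set
\begin{equation}\label{eq:gn}
\widehat g_n(y):=\sum_{i=1}^N\widehat w_i\,q_n(X_i,y),
\quad\text{where}\quad
\frac{\widehat w_i}{M}\sum_{j=1}^M\frac{q_n(X_i,Y_j)}{\widehat g_n(Y_j)}=\frac1N,\qquad \sum_{i=1}^N\widehat w_i=1 .
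\end{equation}
The weights exist and are unique by Theorem~\ref{thm:error}. They come from Sinkhorn scaling of the floored kernel matrix. Since $\widehat g_n=\widehat\cC_n[\widehat g_n]$, this function minimizes the floored empirical residual over all mixtures of the $q_n(x,\cdot)$, for every nonnegative loss that vanishes on the diagonal.

\section{Main results}

Fix a Borel set $\cX$ with $\rho_0(\cX)=1$. Our only standing assumption is the following.
\begin{itemize}
\item[(E)] There are functions $q_-,q_+$ and a constant $c_+$ with $0<q_-(y)\le q(x,y)\le q_+(y)\le c_+$ for all $x\in\cX$ and $y\in\R^d$.
\end{itemize}
We write
\[
\Lambda:=\frac{q_+}{q_-}\ge1,\qquad \lambda:=\int\frac{d\rho_T}{\Lambda}\in(0,1].
\]
For comparison, the model of \cite{BNPS} is as follows.
\begin{itemize}[noitemsep]
\item[(Q)] The kernel is $L_q$-Lipschitz, and $c_-e^{-a_-|x-y|^2}\le q(x,y)\le c_+e^{-a_+|x-y|^2}$ on $\R^d\times\R^d$.
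\item[(R0)] $\rho_0$ has a density supported in $B(x_0,R_0)$ and bounded away from zero on $B(x_0,r_0)$.
\item[(RT)] $\rho_T$ has a density between $c_T^-e^{-b^-|y|^2}$ and $c_T^+e^{-b|y|^2}$.
\end{itemize}
In this model we take $\cX=B(x_0,R_0)$ and the envelopes
\begin{equation}\label{eq:env}
q_-(y)=c_-e^{-a_-(|y-x_0|+R_0)^2},\qquad q_+(y)=c_+e^{-a_+(|y-x_0|-R_0)_+^2}.
\end{equation}
The conditions on the loss and on the class are these.
\begin{itemize}[noitemsep]
\item[(L)] The loss $\ell\ge0$ is bounded and Lipschitz on $(0,K]^2$ for every $K$.
\item[(G$'$)] There are a function $g_->0$ and a constant $\overline g$ such that $g_-\le g\le\overline g$ for all $g\in\cG$, and $F:=q_+/g_-\in L^2(\rho_T)$.
\end{itemize}
Let $H(\eps)$ be the logarithm of the least number of brackets $[l,u]$ that cover $\cG$ and satisfy
\[
g_-\le l\le u\le\overline g,\qquad \|u-l\|_{L^2(\rho_T)}+\|q_+/l-q_+/u\|_{L^2(\rho_T)}\le\eps .
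\]
In \cite{BNPS}, $g_-=c_\cG e^{-a_\cG|y|^2}$ and $b>4a_\cG$. Then $q_+/g_-^2\in L^2(\rho_T)$, and therefore $H(\eps)\le\log\mathcal N_{[]}(\cG,\|\cdot\|_\infty,\eps/C)$. Condition (G$'$) itself needs only $b>2(a_\cG-a_+)$.

\begin{theorem}\label{thm:oracle}
Assume \emph{(E)} and \emph{(G$'$)}. Choose clipping levels with $\underline D\le D_g\le\overline D$ on $\cX$ for all $g\in\cG$, for example $\underline D=\rho_T(q_-)/\overline g$ and $\overline D=\infty$. Put
\[
\Delta:=\frac1N+\inf_{\eps>0}\Big\{\eps^2+\frac{1+H(\eps)}M\Big\}.
\]
For the squared loss and every $\tau\in(0,1]$,
\begin{equation}\label{eq:fast}
\E\sup_{g\in\cG}\Big(\widehat\cR_2(g)^{1/2}-\cR_2(g)^{1/2}\Big)^2\le C\Delta,\qquad
\E\cR_2(\widehat g_{N,M})\le(1+\tau)\inf_{\cG}\cR_2+\frac{C\Delta}\tau .
\end{equation}
For every loss satisfying \emph{(L)},
\begin{equation}\label{eq:slow}
\E\sup_{g\in\cG}|\widehat\cR_\ell(g)-\cR_\ell(g)|\le\frac C{\sqrt N}+\frac C{\sqrt M}\int_0^1\sqrt{1+H(\eps)}\,d\eps .
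\end{equation}
The constants depend only on $c_+,\overline g,\underline D,\rho_T(q_-),\|F\|_{L^2(\rho_T)}$ and the loss.
\end{theorem}

If $H(\eps)\le p\log(1+C/\eps)$, then $\Delta\lesssim 1/N+p\log(2M)/M$, while \eqref{eq:old} gives order $\sqrt{p/n}$ at best. If $H(\eps)\lesssim\eps^{-s}$, then $\Delta\lesssim1/N+M^{-2/(2+s)}$. This includes $s\ge2$, where the integral in \eqref{eq:old} may diverge.

\begin{proof}[Sketch of proof]
Each $D_g$ is a mixture of the functions $q(\cdot,z)$ with dominated weights, so the first sample does not feel the entropy of $\cG$. The square root of the risk is a norm, so errors in the operator enter it additively. See Appendix~\ref{app:oracle}.
\end{proof}

\subsection{Distance to the true potential}

\begin{theorem}\label{thm:error}
Assume \emph{(E)}. There is a unique probability measure $w^\star$ on $\cX$ such that $g^\star:=\int q(x,\cdot)\,w^\star(dx)$ satisfies $D_{g^\star}w^\star=\rho_0$. In particular, $g^\star=\cC[g^\star]$. For every $g:\R^d\to(0,\infty)$, with $c_g:=\rho_0(1/D_g)$,
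\begin{equation}\label{eq:error}
|\cC[g](y)-c_g\,g^\star(y)|\le\frac{c_g\,q_+(y)}{\lambda}\,r(g),\qquad y\in\R^d .
\end{equation}
If \emph{(G$'$)} holds and $1/g_-\in L^2(\rho_T)$, then $c_g$ is bounded away from $0$ and $\infty$ on $\cG$, and
\begin{equation}\label{eq:error2}
\|g-c_g\,g^\star\|_{L^2(\rho_T)}^2\le C\,\cR_2(g),\qquad g\in\cG .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:stab}. The factor $c_g$ is needed because all multiples of $g^\star$ are fixed points and define the same bridge. The hypotheses of \eqref{eq:error2} hold under those of \cite[Theorem~3.1]{BNPS}. Thus \eqref{eq:fast} also bounds the squared error of the estimated potential.

\subsection{Rates without entropy or tail conditions}

The next theorem is our central result.

\begin{theorem}\label{thm:main}
Assume \emph{(E)}, and put
\[
\delta_n:=\int\min\Big\{1,\sqrt{\Lambda(y)/n}\Big\}\,\rho_T(dy).
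\]
For all $N,M\ge1$, the estimator \eqref{eq:gn} satisfies
\[
\|r(\widehat g_n)\|_2+\sup_{y}\frac{\|\widehat g_n(y)-\cC[\widehat g_n](y)\|_2}{q_+(y)}+\sup_{y}\frac{\|\widehat g_n(y)-g^\star(y)\|_2}{q_+(y)}\le C\delta_n ,
\]
where $C$ depends only on a positive lower bound for $\lambda$. Here $r$, $\cC$ and $g^\star$ refer to the original kernel $q$.
\end{theorem}

By dominated convergence, $\delta_n\to0$ for every $\rho_T$.

\begin{proof}[Sketch of proof]
Replacing an observation moves the weights $\widehat w$ by $O(1/n)$ in total variation. The one-step and two-step transitions of the empirical coupling, started at $y$, then move by $O(\Lambda(y)/n)$. Their masses equal one on the sample, and this stability keeps them close to one under the population laws. Finally, the inequality $1/s\ge2-s$ bounds the nonlinear residual by these two masses. See Appendix~\ref{app:main}.
\end{proof}

\begin{corollary}\label{cor:rates}
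Under \emph{(E)}, for every loss satisfying \emph{(L)} and $\ell(u,u)=0$,
\[
\E\cR_\ell(\widehat g_n)\lesssim\delta_n,\qquad
\E\cR_2(\widehat g_n)+\E\|\widehat g_n-g^\star\|^2_{L^2(\rho_T)}\lesssim\delta_n^2 .
\]
\begin{enumerate}[label=(\roman*),noitemsep]
\item Assume \emph{(Q)}, \emph{(R0)}, \emph{(RT)}, and put $\theta:=b/(a_--a_+)\in(0,\infty]$. If $\theta>1/2$, then $\delta_n\lesssim n^{-1/2}$. Otherwise $\delta_n\lesssim n^{-s}$ for every $0<s<\theta$.
\item Let $q$ be the Gaussian kernel of variance $T$, let $\rho_0$ be any law on $B(x_0,R_0)$, and suppose that $A:=\int e^{R_0|y-x_0|/T}\rho_T(dy)<\infty$. Then $\delta_n\le e^{R_0^2/T}A\,n^{-1/2}$, and the constant in Theorem~\ref{thm:main} depends only on $A$ and $R_0^2/T$.
\end{enumerate}
\end{corollary}

\begin{proof}
Integrate the pointwise bounds of Theorem~\ref{thm:main}, using $\widehat g_n\le c_+$ and $\cC[\widehat g_n]\le c_+/\lambda$. For $0<s\le1/2$ we have $\delta_n\le n^{-s}\rho_T(\Lambda^s)$. In case (i), \eqref{eq:env} gives $\log\Lambda(y)\le(a_--a_+)|y|^2+C(1+|y|)$, so $\rho_T(\Lambda^s)<\infty$ for $s<\theta$. In case (ii), $\log\Lambda(y)\le2R_0\max\{R_0,|y-x_0|\}/T$, and Jensen's inequality gives $\lambda\ge\rho_T(\Lambda^{1/2})^{-2}$.
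\end{proof}

The lower envelope for $g^\star$ used in \cite{BNPS} has $a_\cG=2a_-$, so the tail condition there reads $b>8a_-$. Corollary~\ref{cor:rates} replaces it by $b>(a_--a_+)/2$.

\subsection{Minimax lower bound}

\begin{theorem}\label{thm:lower}
Let $0<a_+<a_-\le(d+1)a_+$, $b^-=b>0$ and $\theta=b/(a_--a_+)$. The remaining constants in \emph{(Q)}, \emph{(R0)}, \emph{(RT)} can be fixed so that the class $\mathfrak M$ of triples $(q,\rho_0,\rho_T)$ satisfying them has the following property. For $s=1/2$, and also for every $s>\theta$, there is $c>0$ such that, whenever $n=\min(N,M)$ is large enough,
\[
\inf_{\widehat g}\sup_{\mathfrak M}\E\,r(\widehat g)\ge cn^{-s},\qquad
\inf_{\widehat g}\sup_{\mathfrak M}\E\|\widehat g-g^\star\|_{L^1(\rho_T)}\ge cn^{-s}.
\]
The infima run over all positive estimators, which may depend on $q$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Together with Corollary~\ref{cor:rates}, it shows that both minimax risks have order
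\[
n^{-1/2}\quad\text{if }\ b>\tfrac12(a_--a_+),\qquad\qquad
n^{-b/(a_--a_+)+o(1)}\quad\text{if }\ b\le\tfrac12(a_--a_+).
\]
The condition $a_-\le(d+1)a_+$ serves only to make the least favorable kernels Lipschitz.

\begin{remark}
For $g\ge g_-$, the Cauchy--Schwarz inequality gives $r(g)^2\le\rho_T(g_-^{-2})\cR_2(g)$. If $b>2a_\cG$, every estimator bounded below by $c_\cG e^{-a_\cG|y|^2}$ therefore has $\sup_{\mathfrak M}\E\cR_2\gtrsim1/N+1/M$. So the squared-loss rate in Corollary~\ref{cor:rates} cannot be improved within the setting of \cite{BNPS}.
\end{remark}

\begin{remark}
Exact minimization is not needed to estimate $g^\star$. Let $g$ be any positive function, possibly data-dependent, such as a trained network. Theorem~\ref{thm:error} for $(q_n,\widehat\rho_0,\widehat\rho_T)$ gives
\[
\big|\widehat\cC_n[g]/\widehat c_g-\widehat g_n\big|\le q_+\,\widehat r(g)/\widehat\rho_T(1/\Lambda),
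\]
where $\widehat c_g$ and $\widehat r(g)$ are computed from this triple. Hence one application of $\widehat\cC_n$ achieves the potential bound of Theorem~\ref{thm:main}, up to an observable training error.
\end{remark}

\section{Conclusion}

Residual minimization has fast rates, controls the potential, and attains the minimax exponent once the kernel is floored. Three points remain open. For $\theta\le1/2$ our bounds differ by a factor $n^{o(1)}$. In that range we do not claim that the bound on the absolute risk $\cR_2$ is optimal. Finally, the lower bound uses non-Gaussian kernels, so the exponential moment in Corollary~\ref{cor:rates}(ii) may not be necessary.

\appendix

\section{Stability of the Schr\"odinger system}\label{app:stab}

For nonzero finite measures $\mu,\mu'$, the triangle inequality gives
\begin{equation}\label{eq:norm}
\Big\|\frac{\mu}{\|\mu\|}-\frac{\mu'}{\|\mu'\|}\Big\|\le\frac{2\|\mu-\mu'\|}{\max\{\|\mu\|,\|\mu'\|\}} .
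\end{equation}
Write $Kw(y):=\int q(x,y)\,w(dx)$. For a probability measure $w$ on $\cX$ and a finite measure $\beta$ on $\R^d$, define
\[
\pi_{w,\beta}(dx,dy):=\frac{q(x,y)}{Kw(y)}\,w(dx)\beta(dy),\qquad D(x):=\int\frac{q(x,y)}{Kw(y)}\,\beta(dy).
\]
The marginals of $\pi_{w,\beta}$ are $\alpha:=Dw$ and $\beta$. Also $D\ge\lambda_\beta:=\beta(1/\Lambda)$. When $0<D(x)<\infty$, let
\[
R_x(dy):=\frac{q(x,y)}{D(x)Kw(y)}\,\beta(dy).
\]
Primes denote the same objects for a second pair $(w',\beta')$.

\begin{lemma}\label{lem:stab}
Let $\beta$ be a probability measure, and put $\eta:=\|\alpha-\alpha'\|+\|\beta-\beta'\|$.
\begin{enumerate}[label=(\roman*),noitemsep]
\item $\|w-w'\|\le\eta/\lambda_\beta$.
\item If $\beta$ and $\beta'$ are finitely supported probability measures, then $\int\|R_x-R'_x\|\,w(dx)\le6\eta/\lambda_\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Choose a set $A$ such that $w'\ge w$ on $A$ and $w'\le w$ on $A^c$, and put $\omega=\|w-w'\|/2$. Fix $y$. Let $u,v$ be the integrals of $q(\cdot,y)$ over $A,A^c$ with respect to $w$, and define $u',v'$ from $w'$. Then $u'-u\ge q_-\omega$ and $v-v'\ge q_-\omega$. Therefore
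\[
\frac{u'}{u'+v'}-\frac u{u+v}=\frac{(u'-u)v+u(v-v')}{(u+v)(u'+v')}\ge\frac{q_-\omega}{u'+v'}\ge\frac\omega\Lambda .
\]
Let $\alpha''$ be the first marginal of $\pi_{w',\beta}$. Integration against $\beta$ gives
\[
\lambda_\beta\,\omega\le(\alpha''-\alpha)(A)\le\|\alpha''-\alpha\|/2.
\]
The measures $\alpha''$ and $\alpha'$ are the images of $\beta$ and $\beta'$ under one Markov kernel. So $\|\alpha''-\alpha'\|\le\|\beta-\beta'\|$, and (i) follows.

(ii) Put $\xi=\beta/Kw$, $\xi'=\beta'/Kw'$ and $P^\pm(x)=\int q(x,y)\,(\xi'-\xi)_\pm(dy)$. Then $P^+-P^-=D'-D$. Choose $B$ such that $\xi'\ge\xi$ on $B$ and $\xi'\le\xi$ on $B^c$. By the choice of $A$ and $B$,
\begin{align*}
\int_AP^+dw+\int_{A^c}P^-dw&\le(\pi'-\pi)(A\times B)+(\pi-\pi')(A^c\times B^c)\\
&=(\alpha'-\alpha)(A)-(\beta'-\beta)(B^c)\le\eta/2 .
\end{align*}
Hence $\int\min(P^+,P^-)\,dw\le\eta/2$. The identity $(D'-D)w=\alpha'-\alpha-D'(w'-w)$ and part (i) give
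\[
\int\frac{|D'-D|}{\max(D,D')}\,dw\le\frac{\|\alpha'-\alpha\|}{\lambda_\beta}+\|w'-w\|\le\frac{2\eta}{\lambda_\beta}.
\]
Finally, by \eqref{eq:norm},
\[
\|R_x-R'_x\|\le\frac{2(P^++P^-)}{\max(D,D')}=\frac{4\min(P^+,P^-)+2|D'-D|}{\max(D,D')} .
\]
Integrating against $w$ proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:error}]
The equation $D_{g^\star}w^\star=\rho_0$ says that $\pi_{w^\star,\rho_T}$ has first marginal $\rho_0$. Uniqueness follows from Lemma~\ref{lem:stab}(i).

For existence we use the classical bounded case (see \cite{CL}). If $\log\kappa$ is bounded and measurable and $\alpha,\beta$ are probability measures, there are bounded $\varphi,\psi$ such that $\kappa(x,y)e^{\varphi(x)+\psi(y)}\alpha(dx)\beta(dy)$ has marginals $\alpha,\beta$. Apply this with $\kappa=q/q_-$, $\alpha=\rho_0$ and $\beta_k=\rho_T(\,\cdot\mid\Lambda\le k)$, for large $k$. Normalizing $e^\varphi\rho_0$ gives a probability measure $w_k$ such that $\pi_{w_k,\beta_k}$ has first marginal $\rho_0$.

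By Lemma~\ref{lem:stab}(i), the sequence $w_k$ is Cauchy in total variation. Call its limit $w^\star$. By \eqref{eq:norm} and dominated convergence,
\[
\|\pi_{w_k,\beta_k}-\pi_{w^\star,\rho_T}\|\le\|\beta_k-\rho_T\|+2\int\min\{1,\Lambda\|w_k-w^\star\|\}\,d\rho_T\longrightarrow0 .
\]
This proves existence.

Now fix $g>0$. We have $c_g<\infty$, since $D_g\ge\rho_T(q_-/g)>0$. If $c_g=0$, then $\cC[g]=0$ and \eqref{eq:error} is trivial. Otherwise take $w'=\rho_0/(c_gD_g)$ and $\beta'=(\cC[g]/g)\rho_T$. Then $Kw'=\cC[g]/c_g$, and $\alpha'$ is the restriction of $\rho_0$ to $\{D_g<\infty\}$. As $\alpha'$ and $\beta'$ have equal mass,
\[
\|\rho_0-\alpha'\|=1-\|\beta'\|\le\|\rho_T-\beta'\|=r(g).
\]
Lemma~\ref{lem:stab}(i) gives $\|w'-w^\star\|\le2r(g)/\lambda$. Since $|Kw'-Kw^\star|\le q_+\|w'-w^\star\|/2$, we obtain \eqref{eq:error}.

Under (G$'$) we have $\rho_T(q_-)/\overline g\le D_g\le\rho_T(F)$, which bounds $c_g$ on both sides. Inequality \eqref{eq:error2} follows from \eqref{eq:error}, the bound $r(g)^2\le\rho_T(g_-^{-2})\cR_2(g)$, and the triangle inequality.
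\end{proof}

\section{Uniform concentration and the oracle inequality}\label{app:oracle}

We use symmetrization and three standard facts. Here $\sigma_i$ are independent random signs, and $P_M$ is the empirical measure of $M$ independent draws from $P$.
\begin{enumerate}[label=(F\arabic*)]
\item If the $\varphi_i$ are $1$-Lipschitz with $\varphi_i(0)=0$, then for every bounded set of vectors $t$,
\[
\Big\|\sup_t\Big|\sum_i\sigma_i\varphi_i(t_i)\Big|\Big\|_2\le2\Big\|\sup_t\Big|\sum_i\sigma_it_i\Big|\Big\|_2 .
\]
This is \cite[Theorem~4.12]{LT}.
\item For $k$ functions with $|f_j|\le F$, we have $\E\max_j|(P_M-P)f_j|^2\lesssim P(F^2)\log(2k)/M$. This follows by symmetrizing and applying Hoeffding's inequality conditionally on the sample.
\item For a class $\mathcal F$ with envelope $F$, \cite[Theorem~2.14.2]{VW} gives
\[
\E\sup_{\mathcal F}|(P_M-P)f|\lesssim M^{-1/2}\int_0^{\|F\|_{L^2(P)}}\sqrt{1+\log\mathcal N_{[]}(\mathcal F,L^2(P),\eps)}\,d\eps .
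\]
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Fix $\eps$ with $H(\eps)<\infty$, and put $\Delta_\eps=\eps^2+(1+H(\eps))/M$. Clipping can only move $\widehat D_g$ closer to $D_g$. Therefore
\begin{equation}\label{eq:AV}
\sup_{g}|\widehat\cC[g](y)-\cC[g](y)|\le A(y)+\frac{c_+}{\underline D^2}\,V,
\end{equation}
where
\[
A(y):=\sup_g\Big|(\widehat\rho_0-\rho_0)\Big(\frac{q(\cdot,y)}{D_g}\Big)\Big|,\qquad
V:=\frac1N\sum_i\sup_g|\widehat D_g(X_i)-D_g(X_i)| .
\]

\emph{Step 1: the first sample.} We have
\[
\sup_g\Big|\sum_i\sigma_iD_g(X_i)\Big|\le\int\Big|\sum_i\sigma_iq(X_i,z)\Big|\frac{\rho_T(dz)}{g_-(z)} .
\]
By Minkowski's inequality, the right side has $\|\cdot\|_2$-norm at most $\sqrt N\rho_T(F)$. The maps
\[
\varphi_i(t)=q(X_i,y)\big(1/\max\{t,\underline D\}-1/\underline D\big)
\]
vanish at $0$ and are $c_+/\underline D^2$-Lipschitz. The remaining term $\sum_i\sigma_iq(X_i,y)/\underline D$ does not depend on $g$ and has norm $O(\sqrt N)$. Symmetrization and (F1) give $\sup_y\|A(y)\|_2\lesssim N^{-1/2}$. Since $A$ does not depend on the second sample, $\E\,\widehat\rho_T(A^2)\lesssim1/N$.

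\emph{Step 2: the normalizer.} Fix $x\in\cX$. The class $\{q(x,\cdot)/g:g\in\cG\}$ is covered by $e^{H(\eps)}$ brackets $[q(x,\cdot)/u,\,q(x,\cdot)/l]$. These have envelope $F$ and $L^2(\rho_T)$-width at most $\eps$. So $\sup_g|\widehat D_g(x)-D_g(x)|$ is at most $\eps$ plus the largest deviation over the endpoints of the brackets. Conditioning on the first sample and using (F2) and (F3), we get
\[
\E V^2\lesssim\Delta_\eps,\qquad \E V\lesssim M^{-1/2}\int_0^1\sqrt{1+H(t)}\,dt .
\]

\emph{Step 3: the population residual.} The operator $\cC$ is increasing. Each bracket $[l,u]$ satisfies $0\le D_l-D_u\le\eps$ and $D_u\ge\rho_T(q_-)/\overline g$. Hence, for $g\in[l,u]$,
\begin{equation}\label{eq:Cbr}
\cC[l]\le\cC[g]\le\cC[u]\le\cC[l]+C\eps .
\end{equation}
The functions $f_g=|g-\cC[g]|$ are bounded by a constant $B$. By \eqref{eq:Cbr}, they are covered by $e^{H(\eps)}$ brackets with values in $[0,B]$ and $L^2(\rho_T)$-width $O(\eps)$.

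For a fixed $f$ with values in $[0,B]$, write $v=\|f\|_{L^2(\rho_T)}$ and $\widehat v=\|f\|_{L^2(\widehat\rho_T)}$. If $|\widehat v-v|>s$, then $|\widehat v^2-v^2|>s\max(s,v)$. The variance of $f^2$ is at most $B^2v^2$, so Bernstein's inequality gives
\[
\mathbb P(|\widehat v-v|>s)\le2e^{-3Ms^2/(8B^2)}.
\]
A union bound over the endpoints of the brackets, and monotonicity of the norms, give
\[
\E\sup_g\big(\|f_g\|_{L^2(\widehat\rho_T)}-\|f_g\|_{L^2(\rho_T)}\big)^2\lesssim\Delta_\eps .
\]

\emph{Step 4: conclusion.} By the triangle inequality,
\[
\big|\widehat\cR_2(g)^{1/2}-\|f_g\|_{L^2(\widehat\rho_T)}\big|\le\|\widehat\cC[g]-\cC[g]\|_{L^2(\widehat\rho_T)}.
\]
Together with \eqref{eq:AV} and Steps 1--3, this proves the first bound in \eqref{eq:fast}. The second follows by squaring
\[
\cR_2(\widehat g_{N,M})^{1/2}\le\inf_\cG\cR_2^{1/2}+2\sup_\cG\big|\widehat\cR_2^{1/2}-\cR_2^{1/2}\big| .
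\]
For \eqref{eq:slow}, note that all arguments of $\ell$ are uniformly bounded. Replacing $\widehat\cC$ by $\cC$ in $\widehat\cR_\ell$ therefore costs $O(\widehat\rho_T(A)+V)$. By \eqref{eq:Cbr}, the bounded class $\{\ell(g,\cC[g])\}$ is covered by $e^{H(\eps)}$ brackets of width $O(\eps)$. Now apply (F3).
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

In this section, implicit constants depend only on a lower bound for $\lambda$. We always have $r\le2$, $\widehat g_n\le q_+$, $g^\star\le q_+$ and $\cC[\widehat g_n]\le q_+/\lambda$. Since $\delta_n\ge n^{-1/2}$, we may assume that $n$ is large in terms of $\lambda$.

Dividing the kernel and the potential by the same function of $y$ changes neither the weights nor the relative residual. Until Step 5 we therefore work with
\[
\kappa:=\frac{q_n}{\max(q_-,q_+/n)},\qquad 1\le\kappa(x,y)\le L(y):=\min\{\Lambda(y),n\}.
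\]
Then $\delta_n=\rho_T(\sqrt{L/n})$, and $\eps_n:=\rho_T(L)/n$ satisfies $1/n\le\eps_n\le\delta_n$.

Let $S$ denote the two samples. Put $\alpha=\widehat\rho_0$, $\beta=\widehat\rho_T$ and $w=\sum_i\widehat w_i\delta_{X_i}$. For all $x\in\cX$ and $y\in\R^d$, define
\begin{gather*}
g(y)=w(\kappa(\cdot,y)),\qquad D(x)=\beta(\kappa(x,\cdot)/g),\\
p(x,y)=\frac{\kappa(x,y)}{D(x)g(y)},\qquad e(x)=\frac{\beta(p(x,\cdot)L)}n .
\end{gather*}
Then $w=\alpha/D$, $\alpha(p(\cdot,y))=\beta(p(x,\cdot))=1$ and $e\le1$.

A \emph{probe} is a deterministic function $\psi:\cX\to[1,L_\psi]$, where $L_\psi\le n$. For example, $\kappa(\cdot,y)$ is a probe with $L_\psi=L(y)$. For a probe $\psi$, set
\begin{gather*}
p_\psi(x)=\frac{\psi(x)}{D(x)w(\psi)},\qquad \Phi_1(x,z)=p_\psi(x),\qquad\Phi_2(x,z)=p_\psi(x)p(x,z),\\
\Gamma_k(\psi)=(\rho_0\otimes\rho_T)(\Phi_k),\qquad k=1,2.
\end{gather*}
By construction, $(\alpha\otimes\beta)(\Phi_k)=1$. We will show that $\Gamma_k(\psi)$ is close to one. We write $\Phi$ and $\Gamma$ in statements that hold for both values of $k$.

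Let $\Omega=\{\beta(1/L)\ge\lambda/2\}$. Hoeffding's inequality gives $\mathbb P(\Omega^c)\le e^{-\lambda^2n/2}$. For every sample we have $D\ge1/n$, hence $p,p_\psi\le n^2$. All integrands in the expectations of Steps 2 and 3 are thus $O(n^8)$. So $\Omega^c$ contributes $O(n^{-2})$ to them, and we absorb this term without further mention. On $\Omega$ we have $D\ge\lambda/2$ and $p_\psi\lesssim L_\psi$.

\paragraph{Step 1: neighboring samples}
Call $S'$ a neighbor of $S$ if it arises either by replacing one $X_i$ and one $Y_j$, or by appending two $X$-points and four $Y$-points. The kernel $\kappa$ and the number $n$ are kept fixed. We regard observations as labeled atoms, so that coinciding values remain distinct. Lemma~\ref{lem:stab} still applies, since its proof uses no structure of the underlying spaces.

Let $S\in\Omega$, and let $S'$ be a neighbor. Then $\eta\le12/n$ and $D'\ge\lambda/4$. Lemma~\ref{lem:stab} gives
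\begin{equation}\label{eq:st}
\|w-w'\|+\int\|R_x-R'_x\|\,w(dx)\lesssim\frac1n,\qquad R_x=p(x,\cdot)\beta .
\end{equation}
Since $w(\psi),w'(\psi)\ge1$, the ratio $w(\psi)/w'(\psi)$ and its reciprocal are both $1+O(L_\psi/n)$. In particular, $g/g'$ and $g'/g$ are both $1+O(L/n)$. Consequently,
\[
|D'(x)-D(x)|\le\int\kappa(x,\cdot)\Big|\frac1{g'}-\frac1g\Big|\,d\beta+\int L\,d|\beta'-\beta|\lesssim D(x)e(x)+\int L\,d|\beta'-\beta| .
\]
The last integral is $O(1)$. Thus $D'\lesssim D$, and the same argument with the samples exchanged gives $D\lesssim D'$. So, at all arguments,
\begin{equation}\label{eq:comp}
p'\asymp p,\qquad\Phi'\asymp\Phi .
\end{equation}
If $S'$ replaces $(X_i,Y_j)$ by $(x,z)$, the last integral is at most $(L(Y_j)+L(z))/n$. Multiplying the ratio bounds then gives
\begin{equation}\label{eq:self}
|\Phi'(x,z)-\Phi(x,z)|\lesssim\Phi(x,z)\Big(e(x)+\frac{L_\psi+L(z)+L(Y_j)}n\Big).
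\end{equation}
The probability measure $\Phi\cdot(\alpha\otimes\beta)$ has first marginal $\psi w/w(\psi)\le L_\psi w$. Its conditional law given $x$ is $\beta$ for $k=1$ and $R_x$ for $k=2$. So \eqref{eq:norm} and \eqref{eq:st} give
\begin{equation}\label{eq:tv}
\|\Phi\cdot(\alpha\otimes\beta)-\Phi'\cdot(\alpha'\otimes\beta')\|\lesssim L_\psi/n .
\end{equation}

\paragraph{Step 2: fluctuations}
Let $\E_{ij}$ denote integration over $X_i$ and $Y_j$ only, and let $Q_{ij}=I-\E_{ij}$. These operators are commuting orthogonal projections on $L^2(\mathbb P)$. Put
\[
f_{ij}=\Phi(X_i,Y_j),\qquad m_{ij}=\E_{ij}f_{ij},\qquad\overline m=\frac1{NM}\sum_{i,j}m_{ij}.
\]
Thus $m_{ij}$ is the integral of $\Phi'(x,z)$ against $\rho_0(dx)\rho_T(dz)$, where $S'$ replaces $(X_i,Y_j)$ by $(x,z)$. By \eqref{eq:comp}, $m_{ij}\asymp\Gamma$ on $\Omega$. The $f_{ij}$ have average one, so exchangeability gives $\E f_{11}=1$ and
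\begin{equation}\label{eq:var}
\E(1-\overline m)^2=\frac1{NM}\sum_{i,j}\E[Q_{11}f_{11}\cdot Q_{ij}f_{ij}].
\end{equation}

First consider the terms with $i,j\ge2$. Because the projections commute, each equals $\E[Q_{ij}f_{11}\cdot Q_{11}f_{ij}]$. On $\Omega$, \eqref{eq:comp} gives $|Q_{ij}f_{11}|\lesssim f_{11}$. Averaging \eqref{eq:tv} over replacements of $(X_1,Y_1)$ gives
\[
\frac1{NM}\sum_{i,j\ge2}|Q_{11}f_{ij}|\lesssim\frac{L_\psi}n .
\]
These terms therefore contribute $O(L_\psi/n)$ to \eqref{eq:var}.

Now let $i=1$ or $j=1$. By nonnegativity and the Cauchy--Schwarz inequality, the corresponding term is at most $\E[f_{11}f_{ij}]+\E m_{11}^2$. On $\Omega$, each row and each column of $(f_{ij})$ has average at most $\sup p_\psi\lesssim L_\psi$. Hence the first summands contribute $O(L_\psi/n)$. For the second summands, note that $\Gamma$ is invariant under permutations of each sample. Thus
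\[
\E m_{11}^2=\E[m_{11}f_{11}]\lesssim1+\E[\Gamma f_{11}]=1+\E\Gamma\lesssim1+\E m_{11}=2 .
\]
There are at most $N+M$ such summands, so they contribute $O(1/n)$. We have proved
\begin{equation}\label{eq:fluct}
\|1-\overline m\|_2\lesssim\sqrt{L_\psi/n}.
\end{equation}

\paragraph{Step 3: the effect of inserting the test point}
By \eqref{eq:self}, on $\Omega$,
\begin{equation}\label{eq:bias}
|\overline m-\Gamma|\lesssim\iint\Phi(x,z)\Big(e(x)+\frac{L_\psi+L(z)+\beta(L)}n\Big)\rho_0(dx)\rho_T(dz).
\end{equation}
Define
\[
h_S(x,y,z)=(1+p(x,y))(1+p(x,z))\Big(e(x)+\frac{L(y)+L(z)+\beta(L)}n\Big)
\]
and $B=(\rho_0\otimes\rho_T\otimes\rho_T)(h_S)$. We claim that $\|B\|_2\lesssim\eps_n$.

Let $S'$ be obtained by appending independent observations $X_{N+1},X_{N+2}$ and $Y_{M+1},\dots,Y_{M+4}$. Then
\[
\E B^2=\E\big[h_S(X_{N+1},Y_{M+1},Y_{M+2})\,h_S(X_{N+2},Y_{M+3},Y_{M+4})\big].
\]
On $\Omega$, \eqref{eq:comp} and $\beta\le5\beta'$ give $h_S\lesssim h_{S'}$ everywhere. Replace $h_S$ by $h_{S'}$. By exchangeability of $S'$, we may then average over all choices of two distinct $X$-indices and four distinct $Y$-indices. Since $h_{S'}\ge0$, allowing repeated indices costs only a constant factor. Hence
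\[
\E B^2\lesssim n^{-2}+\E\big[(\alpha'\otimes\beta'\otimes\beta')(h_{S'})^2\big].
\]
The measure $\frac14(1+p'(x,y))(1+p'(x,z))\,\alpha'(dx)\beta'(dy)\beta'(dz)$ has marginals $\alpha',\beta',\beta'$. Moreover $\alpha'(e')=\beta'(L)/n$. So the inner integral equals $16\beta'(L)/n$. As $L\le n$,
\[
\E(\beta'(L)/n)^2\le\eps_n^2+\eps_n/n\le2\eps_n^2 ,
\]
which proves the claim.

Write $\Gamma_k(y)$ for $\Gamma_k(\kappa(\cdot,y))$. For these probes, the right side of \eqref{eq:bias}, integrated against $\rho_T(dy)$, is at most $B$. By \eqref{eq:fluct} and Minkowski's inequality,
\begin{equation}\label{eq:G1}
\Big\|\int|\Gamma_k(y)-1|\,\rho_T(dy)\Big\|_2\lesssim\rho_T(\sqrt{L/n})+\eps_n\lesssim\delta_n .
\end{equation}
For a probe with $L_\psi=2$, we have $p_\psi\lesssim1$ on $\Omega$. The right side of \eqref{eq:bias} is then itself $O(B)$. Thus
\begin{equation}\label{eq:G2}
\|\Gamma_k(\psi)-1\|_2\lesssim\delta_n\qquad\text{whenever }1\le\psi\le2 .
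\end{equation}

\paragraph{Step 4: the residual for the floored kernel}
Let $D^\circ(x)=\rho_T(\kappa(x,\cdot)/g)\in[\lambda,n]$ be the population normalizer. Put
\[
s(x)=\rho_T(p(x,\cdot))=\frac{D^\circ(x)}{D(x)},\qquad Z(\psi)=\rho_0(p_\psi/s)=\frac{\rho_0(\psi/D^\circ)}{w(\psi)} .
\]
The identity $1/s=2-s+(s-1)^2/s$ gives
\begin{equation}\label{eq:Z}
Z(\psi)=2\Gamma_1(\psi)-\Gamma_2(\psi)+\rho_0\big(p_\psi(s-1)^2/s\big).
\end{equation}
Let $U=\int|1-2\Gamma_1(y)+\Gamma_2(y)|\,\rho_T(dy)$. By \eqref{eq:G1}, $\|U\|_2\lesssim\delta_n$.

Write $Z(y)=Z(\kappa(\cdot,y))$. The relative residual of $g$ for the kernel $\kappa$ is $r^\circ=\rho_T(|1-Z|)$. Fubini's theorem gives $\rho_T(Z)=1$. Since the last term of \eqref{eq:Z} is nonnegative,
\begin{equation}\label{eq:rcirc}
r^\circ=2\rho_T\big((1-Z)_+\big)\le2U .
\end{equation}
Fubini's theorem also gives $\rho_T(\Gamma_k)=\rho_0(s^k)$ for $k=1,2$. Hence $\rho_0((s-1)^2)\le U$.

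If $1\le\psi\le2$, then $p_\psi/s=\psi/(w(\psi)D^\circ)\le2/\lambda$. So \eqref{eq:G2} and \eqref{eq:Z} give $\|Z(\psi)-1\|_2\lesssim\delta_n$. Apply this to $\psi=1+\varphi$ and to $\psi=1$, and subtract. For every deterministic $\varphi:\cX\to[0,1]$ we obtain
\begin{equation}\label{eq:test}
\|w(\varphi)-\rho_0(\varphi/D^\circ)\|_2\lesssim\delta_n .
\end{equation}

\paragraph{Step 5: removing the floor}
We have $0\le q_n-q\le(q_+/n)\mathbf 1\{\Lambda>n\}$ and $q_+/n\le\widehat g_n\le q_+$. For each $x$, consider the measures
\[
\frac{q_n(x,\cdot)}{\widehat g_n}\,\rho_T\qquad\text{and}\qquad\frac{q(x,\cdot)}{\widehat g_n}\,\rho_T .
\]
They differ in norm by at most $\rho_T(\Lambda>n)\le\delta_n$. Their masses are $D^\circ(x)$ and $D_{\widehat g_n}(x)$, and both are at least $\lambda$. Normalizing them and integrating against $\rho_0(dx)$ produces $Z\rho_T$ and $(\cC[\widehat g_n]/\widehat g_n)\rho_T$. By \eqref{eq:norm} and \eqref{eq:rcirc},
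\[
r(\widehat g_n)\le2U+2\delta_n/\lambda .
\]
This proves the first bound of the theorem.

We also have $|1/D^\circ-1/D_{\widehat g_n}|\le\delta_n/\lambda^2$, so \eqref{eq:test} holds with $D_{\widehat g_n}$ in place of $D^\circ$. Take $\varphi=q(\cdot,y)/q_+(y)$. Since $|w(\varphi)-\widehat g_n(y)/q_+(y)|\le1/n$, the second bound follows. Taking $\varphi=1$ gives $\|c_{\widehat g_n}-1\|_2\lesssim\delta_n$. Finally, $c_{\widehat g_n}\le1/\lambda$, so Theorem~\ref{thm:error} yields
\[
|\widehat g_n-g^\star|\le|\widehat g_n-\cC[\widehat g_n]|+q_+\big(\lambda^{-2}r(\widehat g_n)+|c_{\widehat g_n}-1|\big).
\]
This proves the third bound. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $\gamma$ be the Gaussian law with density proportional to $e^{-b|y|^2}$, and let $h(y)=e^{-a_-(|y|-1)_+^2}$. Since $a_->a_+$,
\[
e^{-a_-|x-y|^2}\le h(y)\le Ce^{-a_+|x-y|^2}\qquad\text{for }|x|\le1 .
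\]
Inside the unit ball, fix a closed ball $U_0$ and a disjoint closed cube $U_1$. Fix a compactly supported Lipschitz function $\zeta:\R^d\to[0,1]$ with $\zeta=0$ on $U_0$ and $\zeta=1$ on $U_1$.

For $|x|\le1$, our kernels have the form
\begin{equation}\label{eq:kernel}
q(x,y)=\frac{h(y)\kappa(x,y)}{Z(x)},\qquad\kappa(x,y)=1+\zeta(x)\zeta(y)+\kappa_1(x,y),
\end{equation}
where $Z(x)=\int h(y)\kappa(x,y)\,dy$. For $|x|>1$, put $q(x,y)=q(x/|x|,\,y-x+x/|x|)$. The term $\kappa_1\ge0$ is zero in Step 2. In Step 3 it vanishes unless $y$ lies in a distant cube, and $h\kappa_1$ is $1$-Lipschitz and at most $2e^{-a_+|x-y|^2}$. In both cases $Z$ is Lipschitz and bounded above and away from zero. So $q$ is a transition density satisfying (Q) with fixed constants.

In all our models, $\rho_0$ is supported in $U_0\cup U_1$, and it is uniform on $U_0$ with mass at least $1/4$ there. Thus (R0) holds. Also $\rho_T\ge\gamma/2$ on $U_0\cup U_1$.

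\paragraph{Step 1: reduction to one number}
The kernels $q$ and $h\kappa$ define the same operator $\cC$. Let $w$ be the probability measure of Theorem~\ref{thm:error} for $h\kappa$, and put $W=w(U_1)$. The normalized potential for $q$ is $g^\star=A\,h\int\kappa(x,\cdot)\,w(dx)$, where $A=1/w(Z)\asymp1$. Hence
\begin{equation}\label{eq:bulk}
g^\star=A(1+iW)h\quad\text{on }U_i,\qquad i=0,1 .
\end{equation}
Consider two models with the same kernel, and mark the second by primes. We claim that every $g>0$ satisfies
\begin{equation}\label{eq:sep}
|W-W'|\lesssim r(g)+r'(g),\qquad
|W-W'|\lesssim\|g-g^\star\|_{L^1(\rho_T)}+\|g-g^{\star\prime}\|_{L^1(\rho_T')} .
\end{equation}
The second inequality follows from \eqref{eq:bulk} and the triangle inequality.

For the first, we may assume that $\sigma=r(g)+r'(g)$ is small. By Markov's inequality, there are points $y_i\in U_i$ at which both $\cC[g]/g$ and $\cC'[g]/g$ equal $1+O(\sigma)$. Apply \eqref{eq:error} to the kernel $h\kappa$. Its envelopes can be taken to be $h$ and $2h$ on $U_0\cup U_1$, so $\lambda\gtrsim1$. We obtain
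\[
\cC[g](y_i)=c_g\,h(y_i)\,(1+iW+O(\sigma)).
\]
Therefore $g(y_1)h(y_0)/(g(y_0)h(y_1))=1+W+O(\sigma)$. The same holds with $W'$, which proves the claim.

Suppose now that two priors on models with a common kernel have the following properties.
\begin{enumerate}[label=(\alph*),noitemsep]
\item $|W-W'|\ge\omega$ for every pair of models drawn one from each prior.
\item The two mixture laws of the data can be coupled to coincide with probability at least $1/2$.
\end{enumerate}
Extend the coupling to the underlying models, and apply \eqref{eq:sep} to $\widehat g$ on the event that the data coincide. This shows that both minimax risks are $\gtrsim\omega$.

\paragraph{Step 2: the parametric bound}
Take $\kappa_1=0$ and $\rho_T=\gamma$. Let $\rho_0$ be uniform on each $U_i$, with mass $1/2$ on each. The marginal equation on $U_1$ reads
\[
\rho_0(U_1)=\Theta(W):=\int\frac{W(1+\zeta)}{1+W\zeta}\,d\rho_T .
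\]
The function $\Theta$ is $2$-Lipschitz and satisfies $W\le\Theta(W)\le2W$. Hence $W\in[1/4,1/2]$.

If $N\le M$, move mass $\eps$ from $U_0$ to $U_1$ in $\rho_0$. This changes the left side by $\eps$. If $M<N$, move mass $\eps$ from $U_0$ to $U_1$ in $\rho_T$. This changes $\Theta(W)$ by $\eps W(1-W)/(1+W)\ge\eps/8$. In both cases we rescale the density by a constant on each $U_i$. Then $|W-W'|\ge\eps/16$, and the $\chi^2$-divergence for one observation is $O(\eps^2)$. For $\eps=cn^{-1/2}$ with small $c$, both (RT) and (b) hold. This proves the theorem for all $s\ge1/2$.

\paragraph{Step 3: the construction for $\theta<1/2$}
Fix an integer $J\ge1$, and put $t_0=2(2^Jn)^{1+1/J}$. Let $\varrho$ be the large solution of
\[
a_-(\varrho-2)^2-a_+(\varrho+2)^2=\log t_0 .
\]
Let $V$ be the cube of side $1/\varrho$ centered at $(\varrho,0,\dots,0)$. Its mass is
\[
m:=\gamma(V)=t_0^{-\theta+o(1)} .
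\]
Let $K$ be the least integer of the form $(2^Jj)^d$, $j\in\mathbb N$, that is at least $mt_0$. Put $t=K/m$. Since $mt_0\to\infty$, we have $t_0\le t\le2t_0$ for large $n$.

Fix a Lipschitz function $\chi:[0,1]^d\to[0,1]$ that vanishes on the boundary and equals one on $[1/4,3/4]^d$. Divide each of $U_1$ and $V$ into $K$ congruent cubes. Let $\zeta_k$ and $\chi_k$ be the rescaled copies of $\chi$ on the $k$th cubes of $U_1$ and $V$, extended by zero. Let $E_k$ be the image of $[1/4,3/4]^d$ in the $k$th cube of $U_1$, and let $V_k$ be the $k$th cube of $V$. Set
\[
\kappa_1(x,y)=t\sum_{k=1}^K\zeta_k(x)\chi_k(y).
\]
For $|x|\le1$ and $y\in V$, we have $t\,h(y)\le2e^{-a_+(\varrho+2)^2}\le2e^{-a_+|x-y|^2}$. The Lipschitz constant of $h\kappa_1$ is at most
\[
C\varrho K^{1/d}e^{-a_+(\varrho+2)^2}=\exp\Big\{\Big(\frac{(1-\theta)(a_--a_+)}d-a_++o(1)\Big)\varrho^2\Big\}.
\]
This tends to zero because $a_--a_+\le da_+$. So $\kappa_1$ has the properties stated after \eqref{eq:kernel}.

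For $u,v\in[1/2,1]^K$, define the marginals as follows.
\begin{itemize}[noitemsep]
\item $\rho_0$ puts mass $u_k/t$ uniformly on $E_k$, and the rest uniformly on $U_0$.
\item $\rho_T$ equals $\gamma$ outside $V\cup(-V)$. It puts mass $v_k/t$ uniformly on $V_k$, and mass $m(2-K^{-1}\sum_kv_k)$ uniformly on $-V$.
\end{itemize}
The density of $\gamma$ varies by a bounded factor on $V$, so (RT) holds. For large $n$, the constants in (Q), (R0) and (RT) can be taken independent of $n$ and $J$.

\paragraph{Step 4: computing $W$}
Put $s_k=t\,w(E_k)$ and
\[
\phi(z)=\int_{[0,1]^d}\frac{z\chi(y)}{1+z\chi(y)}\,dy,\qquad
I=\int\frac{1+\zeta}{1+W\zeta+\sum_ls_l\chi_l}\,d\rho_T .
\]
The marginal equation on $E_k$, multiplied by $t$, is
\[
Is_k+v_k\phi(s_k)=u_k .
\]
We have $I\ge1-m\ge1/2$. So $s_k\le2$ and $W=mK^{-1}\sum_ks_k\le2m$. It follows that $I=I_0+O(m)$, where $I_0=\gamma(1+\zeta)\ge1$.

For $u,v>0$, let $\Psi(u,v)>0$ be the solution of $I_0\Psi+v\phi(\Psi)=u$. The left side has derivative at least one in $\Psi$. Hence $s_k=\Psi(u_k,v_k)+O(m)$, and
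\begin{equation}\label{eq:W}
W=\frac mK\sum_{k=1}^K\Psi(u_k,v_k)+O(m^2).
\end{equation}
If $N\le M$, fix $v_k\equiv1$ and put $f(z)=\Psi(z,1)$. Otherwise fix $u_k\equiv1$ and put $f(z)=\Psi(1,z)$. The function $f$ does not depend on $n$, and it is real analytic on $(0,\infty)$ by the implicit function theorem.

It is not a polynomial. In the first case $0<f(z)\le z$, so a polynomial $f$ would be affine. Then $\phi$ would be affine, whereas it is bounded and nonconstant. In the second case, $f$ is positive and tends to zero at infinity.

\paragraph{Step 5: moment matching}
By Step 4, $f^{(J+1)}$ has a constant nonzero sign on some subinterval of $[1/2,1]$. Choose equally spaced points $z_0<\dots<z_{J+1}$ in it. For $i=0,1$, let $\mathcal A_i$ be the list that contains $z_j$ exactly $\binom{J+1}j$ times for each $j\equiv i\pmod2$. Each list has length $2^J$.

The difference between the sums of a function over the two lists is, up to sign, its finite difference of order $J+1$. So the lists have equal power sums of orders $1,\dots,J$, while their sums of $f$ differ.

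Split $\{1,\dots,K\}$ into groups of size $2^J$. Under prior $i$, fill the free vector ($u$ or $v$) on each group with an independent uniformly random permutation of $\mathcal A_i$. By \eqref{eq:W}, property (a) holds with $\omega=c_Jm$ for some $c_J>0$ and all large $n$.

Only the sample of size $n$ depends on the free vector. Outside the cells, its density is the same under both priors, because the lists have equal means. Its mixture density factorizes over the groups. The factor of a group that contains $l$ observations is a symmetric polynomial of degree $l$ in the entries of the list. For $l\le J$, Newton's identities show that this factor is the same under both priors. So the two mixture densities agree unless some group contains more than $J$ observations.

There are at most $t$ groups, each of mass at most $2^J/t$. The exceptional event therefore has probability at most
\[
t\,(2^Jn/t)^{J+1}\le1/2
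\]
under either prior. This proves (b). By Step 1, both minimax risks are at least a constant multiple of
\[
c_Jm=n^{-\theta(1+1/J)+o(1)} .
\]
Given $s>\theta$, choose $J$ with $\theta(1+1/J)<s$. This completes the proof. \qed

\end{document}
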